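# From Branch Collapse to Waist Inequalities: How Dimension Limits Amortized Semi-Implicit Variational Inference in a Two-Mode Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference (SIVI) averages a tractable kernel over a latent variable. Plummer (2025) identified branch collapse as an obstruction for such families, and proposed removing it by giving the kernel as many Gaussian components as the posterior has modes. We determine how far this remedy goes when one family must serve all observations. The setting is the matrix form of that paper's example, $X=\theta\theta^\top+\sigma G$ with $\theta\in\mathbb R^m$, on a window of data where the small-noise posterior has two modes. The kernel has $J$ components with unrestricted weights and covariances, and the latent variable is standard Gaussian in $\mathbb R^d$.

On the latent side, let $J<m$ and let the component means be continuous, and $L$-Lipschitz in the latent variable. As $\sigma\to0$, the best worst-case total-variation error has order $\min\{1,m^{1/d}/L\}^{\min(J,d)}$, with constants depending only on $d$ and $J$.

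On the data side, let the means be $L$-Lipschitz in the observation. For $J<m$ and every $d$, the best average error as $\sigma\to0$ is $(\Theta(\min\{1,\sqrt m/L\}))^J$, and we find its exact constant as $L\to\infty$. An average error below $1/2$ requires at least $e^{cm/L^2}/8$ components.

Up to small additive terms, the lower bounds already hold when $\sigma^2\le c/m$. For fixed $J<m$ and $L$, the reverse Kullback–Leibler gap grows linearly in the sample size.

## 1 Introduction

Semi-implicit variational inference [19] enriches a simple variational kernel by making its parameters random. Plummer [16] develops an approximation theory for the method and names two obstructions, tail mismatch and branch collapse. The second is illustrated by the model $\theta\sim\mathcal N(0,1)$, $X\mid\theta\sim\mathcal N(\theta^2,\sigma^2)$, whose posterior has two branches [16, Theorem 4.6]. Section 4.4 of that paper proposes a cure: let the kernel be a mixture of $J$ Gaussians with latent-dependent weights, where $J$ is at least the number of modes. The total-variation error is then said to vanish uniformly in the observation.

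If the family is refitted for each observation, two components do suffice at small noise. We study the amortized reading, in which a single set of maps takes the observation as an input. Once $\theta$ has dimension $m\ge2$, moving the data around a loop can exchange the two branches, so they cannot be labelled continuously. This paper measures the resulting error.

*Contributions.* In the $m$-dimensional version of the example, we prove matching small-noise lower and upper bounds for $J<m$ components and a Gaussian latent variable of dimension $d$.

| Constraint on the means | Total-variation error | Optimal size |
|---|---|---|
| Continuous, and $L$-Lipschitz in the latent variable | Worst case | $\Theta_{d,J}\big(\min\{1,m^{1/d}/L\}^{\min(J,d)}\big)$ |
| The same, with continuous weights that ignore the latent variable | Worst case | $\Theta_{d,J}\big(\min\{1,m^{1/d}/L\}\big)$ |
| $L$-Lipschitz in the data | Average | $\big(\Theta(\min\{1,\sqrt m/L\})\big)^J$ |

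The first two rows show that the latent-dependent weights of [16] are what make additional components useful for uniform approximation. The third row comes with an exact leading constant. We also show that $m$ components remove the error when $L$ is large enough. For a fixed Lipschitz constant in the data, however, the number required is exponential in $m$.

*Positioning and scope.* The lower bounds constrain only the component means, except in the second row of the table. They use no variance floor and apply however the family is trained. The upper bounds are small-noise statements about Lipschitz maps, and we do not bound the network width needed to realize those maps.

*Multimodality and Lipschitz generators.* The closest quantitative results are those of Tanielian et al. [18] and Salmona et al. [17]. They use Gaussian isoperimetry to show that one $L$-Lipschitz generator places mass of order $1/L$ between two separated modes of a fixed target. That bound does not grow with dimension, and the obstruction can be removed by passing to mixtures [9]. Zeng et al. [20] give a qualitative version for conditional transport. Our bounds grow with $m$ and persist up to $m-1$ components.

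*Amortization and continuous selection.* The amortization gap was studied empirically in [4], and [14] bounds the size of encoders under a cryptographic assumption. A positive worst-case gap for continuous predictors, amortized over a scalar Rényi order, is proved in [21]. Dym, Lawrence and Siegel [5] show that continuous canonicalization is often impossible and introduce weighted frames. Our qualitative obstruction is of the same kind as theirs. The contribution here is its exact order.

*Waists and sweepouts.* The scale $m^{J/d}$ is that of the Gromov–Guth theorem on volumes in multiparameter families of cycles [6, 8], and we use their cup-product localization. Here we need the measure of the set where $J$ Lipschitz functions are simultaneously small. For the upper bound this requires $J$ families of hypersurfaces that remain quantitatively transverse, which we construct.

Combining Borsuk–Ulam with a Crofton formula follows [1]. The neighborhood inequality for odd maps in [2] would give our average lower bound with a loss of order $J^{J/2}$. We avoid that loss by a Kac–Rice computation, whose one-dimensional case reduces to Bobkov's inequality [3]. Lemma B.3 adapts the filling argument of Gromov [7] and Karasev [12] to the Gaussian interpolation of Maurey and Pisier [15]. The construction uses Hobby–Rice sign functions [11] and greedy nets as in [10].

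Sections 2 and 3 set up the problem. Section 4 gives the approximation results, and Sections 5 and 6 draw consequences for the variational objective and for Bernstein–von Mises limits. Section 7 lists counterexamples and Section 8 open questions. Complete proofs are in the appendices.

## 2 Notation and Background

*Notation.* We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Frobenius and operator norms. The standard Gaussian law on $\mathbb R^d$ is $\gamma_d$, and $\nu$ is the uniform law on $S^{m-1}$. The normal distribution function $\Phi$ and the odd function $\psi=2\Phi-1$ act coordinatewise. We put $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$.

The positive constants $c,C$ may change between occurrences and are universal unless subscripted. A term $o_\sigma(1)$ depends only on $(m,\sigma)$ and tends to zero as $\sigma\to0$ with $m$ fixed. Throughout, $m\ge2$, $d\ge1$, $J\ge1$ and $L\ge1$.

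*Amortized semi-implicit families.* A family with $J$ components has the form
$$
q(\cdot\mid x)=\int\sum_{j=1}^J\alpha_j(x,z)\,\mathcal N\big(\mu_j(x,z),\Sigma_j(x,z)\big)\,\gamma_d(dz). \tag{1}
$$
All maps are Borel, $(\alpha_j)$ is a probability vector, and $\Sigma_j\succeq0$ may be singular.

*Standard tools.* We use the following classical facts.

- **Borsuk–Ulam.** A continuous odd map $S^k\to\mathbb R^l$ with $l\le k$ has a zero.
- **Projective space.** $H^*(\mathbb{RP}^{k};\mathbb Z_2)=\mathbb Z_2[\mathsf w]/(\mathsf w^{k+1})$, where $\mathsf w$ is the class of the double cover $S^k\to\mathbb{RP}^k$.
- **Lévy concentration.** An odd $\Lambda$-Lipschitz function $f:S^{m-1}\to\mathbb R$ satisfies $\nu(|f|\ge1)\le2e^{-cm/\Lambda^2}$.
- **Gaussian $L^1$ Poincaré inequality** [15]. A Lipschitz function $g$ with mean zero satisfies $\int|g|\,d\gamma_d\le\sqrt{\pi/2}\int|\nabla g|\,d\gamma_d$.

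## 3 Setup and Assumptions

*Statistical model.* Let $G$ be standard Gaussian in the space of symmetric $m\times m$ matrices with the Frobenius inner product, and let
$$
\theta\sim\mathcal N(0,I_m/m),\qquad X=\theta\theta^\top+\sigma G,
$$
with $\theta$ and $G$ independent. This is the spiked Wigner model, and setting $m=1$ gives the example of [16]. The posterior is
$$
p(\theta\mid x)\propto\exp\Big(-\frac{\|x-\theta\theta^\top\|^2}{2\sigma^2}-\frac{m|\theta|^2}{2}\Big).
$$

As in [16, Theorem 4.6], we restrict the data to a window on which the branches are separated. With eigenvalues in decreasing order, let
$$
\mathcal X=\{x:\lambda_1(x)\in[\tfrac12,2],\ |\lambda_i(x)|\le\tfrac14\text{ for }i\ge2\}.
$$
Families need only be defined on $\mathcal X$. For $x\in\mathcal X$, let $a=a(x)$ be a top eigenvector with $|a|^2=\lambda_1$. It is determined up to sign. The two-mode Laplace approximation is
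$$
\Pi_x=\tfrac12\mathcal N(a,\sigma^2H_x^{-1})+\tfrac12\mathcal N(-a,\sigma^2H_x^{-1}),\qquad H_x=4aa^\top+2(\lambda_1I-x).
$$

### 3.1 Approximation-layer assumptions

We consider two classes of families separately.

**Assumption 3.1 (Stability in the latent variable).** Each $\mu_j$ is continuous on $\mathcal X\times\mathbb R^d$, and each $\mu_j(x,\cdot)$ is $L$-Lipschitz.

**Assumption 3.2 (Stability in the data).** Each $\mu_j(\cdot,z)$ is $L$-Lipschitz on $\mathcal X$.

Write $\mathrm{TV}(x)=\|q(\cdot\mid x)-p(\cdot\mid x)\|_{\rm TV}$ and $\mathrm{KL}(x)=\mathrm{KL}(q(\cdot\mid x)\,\|\,p(\cdot\mid x))$. The *uniform gap* and the *average gap* are
$$
\mathfrak U=\inf_{q\text{ obeying 3.1}}\ \sup_{x\in\mathcal X}\mathrm{TV}(x),\qquad
\mathfrak A=\inf_{q\text{ obeying 3.2}}\mathbb E[\mathrm{TV}(X)\mid X\in\mathcal X].
$$
Replacing $\mathrm{TV}$ by $\mathrm{KL}$ defines $\mathfrak U_{\rm KL}$ and $\mathfrak A_{\rm KL}$.

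### 3.2 Reduction to odd functions

Fix $\eta\in(0,1/4]$ and put $\kappa=\eta^2/24$. For $b\ne0$ define
$$
F_j(x,b,z)=\frac{|\mu_j(x,z)+b|-|\mu_j(x,z)-b|}{2(1-\eta)|b|},\qquad
\ell(x,b)=\int\sum_j\alpha_j\,1\{|F_j|<1\}\,d\gamma_d .
$$
The map $F=(F_1,\dots,F_J)$ is odd in $b$. The *stray mass* $\ell$ counts components that are centered near neither $b$ nor $-b$. Whatever the weights are,
$$
\ell(x,b)\ge\gamma_d\{z:|F(x,b,z)|_\infty<1\}. \tag{2}
$$

**Lemma 3.1 (Stray mass forces error).** Suppose that $m\sigma^2\le c_\eta$, $x\in\mathcal X$, $|b|^2\in[\frac12,2]$ and $\|x-bb^\top\|_{\rm op}\le\kappa$. Then
$$
\mathrm{TV}(x)\ge(1-2\eta)\ell(x,b)-e^{-\kappa^2/\sigma^2},\qquad
\mathrm{KL}(x)\ge\frac{\kappa^2}{\sigma^2}(1-2\eta)\ell(x,b)-e^{-\kappa^2/\sigma^2}.
$$

**Lemma 3.2 (Odd functions yield families).** We have $\sup_{x\in\mathcal X}\mathrm{KL}(\Pi_x\|p(\cdot\mid x))=o_\sigma(1)$.

Moreover, let $f(a,z)\in[-1,1]^J$ be Borel and odd in $a$. Suppose that $f(a,\iota z)=-f(a,z)$ almost everywhere for some $\gamma_d$-preserving map $\iota$. Take $\mu_j=f_j(a(x),z)\,a(x)$ and $\Sigma_j=\sigma^2H_x^{-1}$, and put all weight on the first index maximizing $|f_j|$. Then, with $\beta(x)=\gamma_d\{|f(a(x),\cdot)|_\infty<1\}$,
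$$
\mathrm{TV}(x)\le\beta(x)+o_\sigma(1),\qquad \mathrm{KL}(x)\le3\beta(x)/\sigma^2+o_\sigma(1).
$$

### Interpretation of the Assumptions

Suppose that the means are ReLU networks of $(x,z)$ with a fixed architecture and parameters in a compact set, as in Assumptions 3.5 and 3.7 of [16]. Then both of our assumptions hold for some finite $L$. Each is much weaker than that requirement. Assumption 3.1 allows any modulus of continuity in the data, and Assumption 3.2 allows discontinuities in the latent variable.

## 4 Approximation Layer

### 4.1 Uniform approximation and the latent dimension

Set
$$
\omega=\min\{1,m^{1/d}/L\}^{\min(J,d)}.
$$

**Theorem 4.1 (Order of the uniform gap).** If $J<m$ and $m\sigma^2\le c$, then
$$
c_{d,J}\,\omega-e^{-c/\sigma^2}\ \le\ \mathfrak U\ \le\ C_d\,\omega+o_\sigma(1).
$$
In addition, $\mathfrak U\ge c_JL^{-J}-e^{-c/\sigma^2}$ with $c_J$ independent of $d$.

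*Sketch.* Divide a latent cube into about $m/J$ cells. A cup-product argument finds one observation $uu^\top$ at which all $J$ means stray on a substantial part of every cell. For the upper bound, encode $u$ as a sign pattern along a space-filling order and average $J$ sheared copies of it. The shears make the $J$ transition regions transverse. ∎

**Proposition 4.2 (Weights that ignore the latent variable).** Let $J<m$ and $m\sigma^2\le c$. Suppose that Assumption 3.1 holds and that the weights are continuous functions of $x$ alone. Then
$$
\sup_{x\in\mathcal X}\mathrm{TV}(x)\ge c_{d,J}\min\{1,m^{1/d}/L\}-e^{-c/\sigma^2}.
$$

*Remark (Interpretation).* By Theorem 4.1, a single component attains the order in Proposition 4.2. Latent-dependent weights gain a further factor $m^{1/d}/L$ from each of the first $d$ components. Additional components, up to $m-1$, do not change the exponent.

### 4.2 Average approximation and the parameter dimension

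Let $w_k=\Pr\{\chi^2_k\in[m/2,2m]\}$.

**Theorem 4.3 (The average gap and its exact constant).** If $J<m$ and $m\sigma^2\le c$, then for every $d$,
$$
\big(c\min\{1,\sqrt m/L\}\big)^J-e^{-c/\sigma^2}\ \le\ \mathfrak A\ \le\ \big(C\min\{1,\sqrt m/L\}\big)^J+o_\sigma(1).
$$
For fixed $J<m$, both $\liminf_{\sigma\to0}\mathfrak A$ and $\limsup_{\sigma\to0}\mathfrak A$ equal
$$
(1+o(1))\,\frac{w_{m-J}}{w_m}\Big(\frac{\sqrt{m/\pi}}{L}\Big)^{J}\qquad\text{as }L\to\infty. \tag{3}
$$

*Sketch.* Condition on the noise, the latent variable and $|\theta|$. Then $F$ is an odd Lipschitz map on the sphere, and it vanishes somewhere on every great $J$-sphere. A Crofton inequality converts this into a lower bound on the measure of $\{|F|_\infty<1\}$. For the upper bound, component $j$ selects the branch whose $j$th coordinate has a prescribed sign. ∎

When $L\ll\sqrt m$, concentration of measure gives a stronger conclusion, with no restriction on $J$.

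**Theorem 4.4 (Exponentially many components for two modes).** For every $\varepsilon>0$, every $J$ and $d$, and $m\sigma^2\le c_\varepsilon$,
$$
\mathfrak A\ge1-\varepsilon-2Je^{-cm/L^2}.
$$
Conversely, if $L\ge C$, then $\mathfrak A\le\exp(-cJe^{-Cm/L^2})+o_\sigma(1)$.

### 4.3 Structural completeness

The restriction $J<m$ in Theorems 4.1 and 4.3 is exact.

**Proposition 4.5 ($m$ components suffice).** If $J\ge m$ and $L\ge C_m$, there is a family obeying both assumptions with $q(\cdot\mid x)=\Pi_x$ for all $x\in\mathcal X$. All four gaps are then $o_\sigma(1)$.

Thus the number of components needed for a vanishing small-noise gap at finite $L$ is the parameter dimension $m$, although the number of modes is always two.

## 5 Optimization Layer

The evidence lower bound (ELBO) falls short of the log evidence by $\mathrm{KL}(x)$. For a single observation, one Gaussian placed on either branch has shortfall $\log2+o_\sigma(1)$, as Appendix A.2 shows. An amortized family cannot make that choice consistently, and its shortfall is far larger.

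**Theorem 5.1 (Order of the ELBO gap).** Let $J<m$, $m\sigma^2\le c$ and $t=\min\{1,\sqrt m/L\}$. Then
$$
\frac{c_{d,J}\,\omega}{\sigma^2}-e^{-c/\sigma^2}\le\mathfrak U_{\rm KL}\le\frac{C_d\,\omega}{\sigma^2}+o_\sigma(1),
$$
$$
\frac{(ct)^J}{\sigma^2}-e^{-c/\sigma^2}\le\mathfrak A_{\rm KL}\le\frac{(Ct)^J}{\sigma^2}+o_\sigma(1).
$$

*Remark.* The $K$-sample surrogate of [19] lies below the ELBO [13]. The lower bounds therefore apply to its shortfall for every $K$.

## 6 Statistical Layer

Let $X$ be the mean of $n$ observations with unit noise, so that $\sigma^2=1/n$. By Lemma 3.2, convergence of $q(\cdot\mid x)$ to the posterior in total variation is equivalent to a two-mode Bernstein–von Mises statement with approximating law $\Pi_x$.

**Corollary 6.1 (Bernstein–von Mises thresholds).** Fix $d$ and $J<m$, and let $L=L_n$. As $n\to\infty$:

1. Each of $\mathfrak U$ and $\mathfrak A$ tends to zero if and only if $L_n\to\infty$.
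2. $\mathfrak A_{\rm KL}\to0$ if and only if $L_n/n^{1/J}\to\infty$.
3. $\mathfrak U_{\rm KL}\to0$ if and only if $L_n/n^{1/\min(J,d)}\to\infty$.

If $L_n$ is bounded, both Kullback–Leibler gaps have order $n$.

## 7 Counterexamples

**Counterexample 7.1 (One component per mode).** Let $m\ge3$ and $J=2$, and take any ReLU architecture for the means with a compact parameter set. By Theorem 4.3, the best average error stays bounded away from zero as $\sigma\to0$. Full covariances and the removal of a variance floor do not change this.

**Counterexample 7.2 (Flow kernels).** Suppose that component $j$ generates $\theta=T_j(x,z,\xi)$ from additional Gaussian noise $\xi$. This is a family (1) with latent variable $(z,\xi)$ and $\Sigma_j=0$. If the maps $T_j$ are $L$-Lipschitz in $x$, the lower bounds of Theorems 4.3 and 4.4 apply. If they are continuous and $L$-Lipschitz in $(z,\xi)$, the bound $c_JL^{-J}$ of Theorem 4.1 applies.

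**Counterexample 7.3 (Heavy-tailed kernels).** The proof of Lemma 3.1 uses only that each one-dimensional projection of a component is symmetric and unimodal about the projected center. All our lower bounds therefore hold for Student-$t$ components as well.

## 8 Discussion and Outlook

In this model, counting modes does not measure the difficulty of amortized approximation. Each small-noise posterior is close to a mixture of two Gaussians, yet the error of a stable family is governed by the parameter and latent dimensions.

Several questions remain open. The constants in the two-sided bound of Theorem 4.1 depend on $d$, so it does not give the order when $d$ grows with $m$. Our upper bounds do not cover the regime $\sigma^2\asymp1/m$ reached by the lower bounds. For $L\ll\sqrt m$, Theorem 4.4 locates the number of components needed for constant accuracy, but not the exact decay of the error beyond that point.

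## A Proofs for Section 3 (Setup and Assumptions)

### A.1 Proof of Lemma 3.1 (Stray mass forces error)

Let $A$ be the complement of the two closed balls of radius $r=\eta^2|b|$ about $\pm b$.

*Step 1 (Posterior mass of $A$).* Put $E=x-bb^\top$ and $D=\theta\theta^\top-bb^\top$. The matrix $D$ is the symmetric part of $(\theta-b)(\theta+b)^\top$, so
$$
2^{-1/2}|\theta-b||\theta+b|\le\|D\|\le|\theta-b||\theta+b|.
$$
The likelihood is proportional to $e^{-\mathcal E/\sigma^2}$, where $\mathcal E=\frac12\|D\|^2-\langle E,D\rangle$. Since $D$ has rank at most two, $|\langle E,D\rangle|\le2\kappa\|D\|$.

One of $|\theta\pm b|$ is always at least $|b|$. On $A$ we therefore have $\|D\|\ge\eta^2|b|^2/\sqrt2\ge8\kappa$, and hence $\mathcal E\ge16\kappa^2$. On the ball $|\theta-b|\le\kappa/2$ we have $\|D\|\le2\kappa$, and hence $\mathcal E\le6\kappa^2$. This ball has volume at least $(\kappa/\sqrt m)^m$, and the prior density on it is at least $(m/2\pi)^{m/2}e^{-2m}$. Thus, for $m\sigma^2\le c_\eta$,
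$$
p(A\mid x)\le(C/\kappa)^me^{-10\kappa^2/\sigma^2}\le e^{-2\kappa^2/\sigma^2}.
$$

*Step 2 (Variational mass of $A$).* If $|\mu_j-b|\le\eta|b|$, then $F_j\ge1$ by the triangle inequality, and symmetrically for $-b$. So $|F_j|<1$ places $\mu_j$ at distance greater than $\eta|b|$ from both centers.

Let $s$ be the distance to one center, and project $\theta-\mu_j$ on the direction of that center. The corresponding ball projects into $[s-r,s+r]$. The projected law has mass at most $1/2$ on $(0,\infty)$, with nonincreasing density there. The ball thus has mass at most $\frac12\cdot\frac{2r}{s+r}\le\eta$. It follows that $q(A\mid x)\ge(1-2\eta)\ell(x,b)$.

*Step 3 (Conclusion).* We have $\mathrm{TV}(x)\ge q(A\mid x)-p(A\mid x)$. The Donsker–Varadhan inequality with test function $\lambda1_A$ gives $\mathrm{KL}(x)\ge\lambda q(A\mid x)-e^\lambda p(A\mid x)$. Take $\lambda=\kappa^2/\sigma^2$. ∎

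### A.2 Proof of Lemma 3.2 (Odd functions yield families)

*Step 1 (Laplace approximation).* Up to an additive constant, $\frac12\|x-\theta\theta^\top\|^2$ equals
$$
V_x(\theta)=\tfrac12(|\theta|^2-\lambda_1)^2+\theta^\top(\lambda_1I-x)\theta .
$$
This quartic vanishes at $\pm a$ and has Hessian $H_x$ there. If $\theta_\perp$ is the part of $\theta$ orthogonal to $a$, then
$$
V_x(\theta)\ge\tfrac14(|\theta|-|a|)^2+\tfrac14|\theta_\perp|^2\ge c\min_\pm|\theta\mp a|^2 .
$$
Rescaling by $\sigma$ about each mode and using dominated convergence gives, uniformly on $\mathcal X$,
$$
\int e^{-V_x/\sigma^2-m(|\theta|^2-|a|^2)/2}\,d\theta=(2+o_\sigma(1))(2\pi\sigma^2)^{m/2}(\det H_x)^{-1/2}.
$$
For $\mathsf N_t=\mathcal N(ta,\sigma^2H_x^{-1})$ with $|t|\le1$, it follows that
$$
\mathrm{KL}(\mathsf N_t\|p)=\log2-\tfrac m2+\sigma^{-2}\mathbb E_{\mathsf N_t}V_x+\tfrac m2\mathbb E_{\mathsf N_t}(|\theta|^2-|a|^2)+o_\sigma(1).
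$$
This is $V_x(ta)/\sigma^2+O_m(1)$, and $V_x(ta)=\frac12\lambda_1^2(1-t^2)^2\le2$. It is therefore at most $3/\sigma^2$ for small $\sigma$. At $t=1$ we have $\mathbb EV_x=m\sigma^2/2+O_m(\sigma^4)$, so the divergence is $\log2+o_\sigma(1)$.

Both $p$ and $\Pi_x$ are even, so $\mathrm{KL}(\Pi_x\|p)=\mathrm{KL}(\mathsf N_1\|p)-\mathrm{KL}(\mathsf N_1\|\Pi_x)$. The last term tends to $\log2$ uniformly, because $\mathsf N_1$ and $\mathsf N_{-1}$ become mutually singular. This proves the first claim.

*Step 2 (Mixing).* Since $f$ is odd in $a$, the family does not depend on the sign chosen for $a(x)$. The map $\iota$ preserves the selected index and reverses the selected mean. Hence $q(\cdot\mid x)$ is a mixture of the laws $\frac12(\mathsf N_t+\mathsf N_{-t})$, with weight $1-\beta(x)$ on $t=1$. Convexity and Pinsker's inequality give both bounds. ∎

*Remark (Lipschitz weights).* Hard selection can be avoided at the cost of a constant factor in $L$. Use the means $\operatorname{clip}(2f_j)a$ and the weights $\alpha_j=(2|f_j|-\tau)_+$, with $\tau$ chosen so that the weights sum to one. Each weight is $4$-Lipschitz in $f$ for the maximum norm. If $|f|_\infty=1$, then $\tau\ge1$, so every component of positive weight has mean $\pm a$. Step 2 is unchanged.

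## B Proofs for Section 4 (Approximation Layer)

### B.1 Waist inequalities for Lipschitz coordinates

**Lemma B.1 (Gaussian Crofton bound).** Let $\Omega\subset\mathbb R^k$ be open and $F:\Omega\to\mathbb R^J$ locally Lipschitz. Let $\mathsf Z\in\mathbb R^{k\times(J+1)}$ and $\Xi\in\mathbb R^{J\times(J+1)}$ be independent standard Gaussian matrices. If $T\subset S^J$ is closed and has uniform probability $|T|$, then
$$
\Pr\{\exists t\in T:\mathsf Zt\in\Omega,\ F(\mathsf Zt)=\psi(\Xi t)\}\le2|T|\int_{\{|F|_\infty<1\}}\prod_{j=1}^J\Big(1+\frac\pi2|\nabla F_j|^2\Big)^{1/2}d\gamma_k .
$$

*Proof.* On $\Omega'=\{|F|_\infty<1\}$ put $g=\psi^{-1}\circ F$, so that the equation reads $\Xi t=g(\mathsf Zt)$. Let the columns of $E=E(t)$ form an orthonormal basis of $t^\perp$, chosen smoothly in local charts. For fixed $\mathsf Z$, the matrices $\Xi$ admitting a solution form the image of
$$
(t,A)\longmapsto g(\mathsf Zt)t^\top+AE^\top,\qquad t\in T,\quad \mathsf Zt\in\Omega',\quad A\in\mathbb R^{J\times J}.
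$$
Describe a variation $\dot\Xi$ by the orthonormal coordinates $(\dot\Xi t,\dot\Xi E)$. Varying $A$ gives $(0,\dot A)$. Varying $t$ in the direction $E\tau$ gives first block $(Dg\,\mathsf ZE-A)\tau$. The Jacobian is therefore $|\det(Dg\,\mathsf ZE-A)|$. By the theorems of Rademacher and Fubini, $Dg(\mathsf Zt)$ exists for almost every $(\mathsf Z,t)$.

The area formula now bounds the probability by
$$
\int_T\mathbb E\Big[1\{\mathsf Zt\in\Omega'\}\,(2\pi)^{-J/2}e^{-|g(\mathsf Zt)|^2/2}\,|\det(Dg\,\mathsf ZE-A)|\Big]dt,
$$
where $A$ is an independent standard Gaussian matrix and $dt$ is surface measure.

The vector $\mathsf Zt$ has law $\gamma_k$. Given this vector, the columns of $Dg\,\mathsf ZE-A$ are independent with law $\mathcal N(0,I+Dg\,Dg^\top)$. By Hadamard's inequality, the conditional mean of the absolute determinant is at most $\mathbb E|\det A|\prod_j(1+|\nabla g_j|^2)^{1/2}$.

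Finally, $\mathbb E|\det A|=2^{J/2}\Gamma(\frac{J+1}2)/\sqrt\pi$, so $\operatorname{area}(S^J)(2\pi)^{-J/2}\,\mathbb E|\det A|=2$. Also $\nabla F_j=\sqrt{2/\pi}\,e^{-g_j^2/2}\nabla g_j$, so $e^{-g_j^2}(1+|\nabla g_j|^2)\le1+\frac\pi2|\nabla F_j|^2$. ∎

**Lemma B.2 (Odd maps on the sphere).** Let $J<m$, and let $f:S^{m-1}\to\mathbb R^J$ be odd, with each coordinate $\Lambda$-Lipschitz for geodesic distance. Put $r_J=(\mathbb E|Z|^{-J})^{1/J}$ for $Z\sim\gamma_m$. Then $r_J\le C/\sqrt m$ and
$$
\nu(|f|_\infty<1)\ge\big(1+\sqrt{\pi/2}\,r_J\Lambda\big)^{-J}.
$$

*Proof.* Apply Lemma B.1 to $F(z)=f(z/|z|)$, with $T$ a closed hemisphere. The matrix $\mathsf Z$ is almost surely injective because $J+1\le m$. The map $t\mapsto F(\mathsf Zt)-\psi(\Xi t)$ is then continuous and odd, so Borsuk–Ulam gives a zero in $T$. Since $|\nabla F_j(z)|\le\Lambda/|z|$, and $|Z|$ is independent of $Z/|Z|$,
$$
1\le\nu(|f|_\infty<1)\ \mathbb E\big(1+\sqrt{\pi/2}\,\Lambda/|Z|\big)^J .
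$$
Minkowski's inequality gives the stated bound. Lastly, $r_J\le r_{m-1}$ and $r_{m-1}^{m-1}=2^{-(m-1)/2}\sqrt\pi/\Gamma(m/2)$, so Stirling's formula gives $r_J\le C/\sqrt m$. ∎

**Lemma B.3 (Odd families).** Let $NJ<m$. Let $F^1,\dots,F^N:S^{m-1}\times\mathbb R^d\to\mathbb R^J$ be continuous and odd in the first argument, with each coordinate $\Lambda$-Lipschitz in the second. Then there is one $u\in S^{m-1}$ such that, for every $i$,
$$
\gamma_d\{|F^i(u,\cdot)|_\infty<1\}\ge\frac{(1+\Lambda)^{-J}}{(J+1)!}.
$$

*Proof.* *Step 1 (Hitting probabilities).* Let $\mathbb P=\mathbb{RP}^{m-1}$ and $\mathbb Y=\mathbb R^d\times\mathbb R^{J\times m}$. For closed $D\subset\mathbb P$ put
$$
\mathcal Z_i(D)=\{(z,B)\in\mathbb Y:F^i(u,z)=\psi(Bu)\text{ for some }[u]\in D\}.
$$
Write $\Delta(y_0,\dots,y_k)=\{\sum_l t_ly_l:t\in S^k,\ t\ge0\}$. Let $Y_0,\dots,Y_J$ be independent standard Gaussian points of $\mathbb Y$, and let $h_i(D)$ be the probability that $\Delta(Y_0,\dots,Y_J)$ meets $\mathcal Z_i(D)$.

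Lemma B.1, with $T$ the positive orthant, gives
$$
h_i(\{[u]\})\le(1+\Lambda)^J\,\gamma_d\{|F^i(u,\cdot)|_\infty<1\}.
$$
Suppose that the lemma fails. Then every point of $\mathbb P$ has $h_i<1/(J+1)!$ for some $i$.

By compactness, $h_i(D)$ decreases to $h_i(\{[u]\})$ as closed balls $D$ shrink to $[u]$. Hence a sufficiently fine triangulation of $\mathbb P$ is covered by the subcomplexes $P_1,\dots,P_N$ defined as follows: $P_i$ consists of the simplices all of whose vertices $v$ satisfy $h_i(\operatorname{St}v)<1/(J+1)!$. Here $\operatorname{St}v$ is the closed star of $v$.

*Step 2 (Avoiding the zero sets).* Fix $i$. We choose a point $y_s\in\mathbb Y$ for each simplex $s$ of $P_i$ of dimension $k\le J$, by induction on $k$. Define
$$
\mathsf H(s)=\sum_{s_0\subset\dots\subset s_k=s}\Pr\{\Delta(y_{s_0},\dots,y_{s_k},Y_{k+1},\dots,Y_J)\text{ meets }\mathcal Z_i(\operatorname{St}s_0)\},
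$$
where the sum runs over flags with $\dim s_l=l$.

If $y_s$ is drawn from the Gaussian law, the mean of $\mathsf H(s)$ is $h_i(\operatorname{St}s)$ when $k=0$. When $k\ge1$, it is the sum of $\mathsf H$ over the $k+1$ facets of $s$. Choose $y_s$ so that $\mathsf H(s)$ is at most this mean. By induction,
$$
\mathsf H(s)<(k+1)!/(J+1)!\le1 .
$$
In particular, each $\Delta(y_{s_0},\dots,y_{s_k})$ misses $\mathcal Z_i(\operatorname{St}s_0)$, since otherwise the corresponding probability would equal one.

*Step 3 (Cohomology).* Let $\hat s$ denote the barycenter of $s$. On the barycentric subdivision of the $J$-skeleton of $P_i$, define a continuous map $(z,B)$ into $\mathbb Y$ by
$$
\sum_l\lambda_l\hat s_l\longmapsto\sum_l\sqrt{\lambda_l}\,y_{s_l}.
$$
A point spanned by the flag $s_0\subset\dots\subset s_k$ lies in $\operatorname{St}s_0$. By Step 2, the odd map $u\mapsto F^i(u,z([u]))-\psi(B([u])u)$ therefore has no zero over the skeleton.

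After normalization, this map induces a map from the skeleton to $\mathbb{RP}^{J-1}$ that pulls back the double cover. Hence $\mathsf w^J$ vanishes on the $J$-skeleton. It also vanishes on $P_i$, because restriction to the $J$-skeleton is injective in degree $J$.

Thus $\mathsf w^J$ lifts to $H^J(\mathbb P,P_i;\mathbb Z_2)$ for every $i$. The product of these lifts lies in $H^{NJ}(\mathbb P,\bigcup_iP_i;\mathbb Z_2)=0$. So $\mathsf w^{NJ}=0$, which contradicts $NJ\le m-1$. ∎

### B.2 Lower bounds in Theorem 4.1 and Proposition 4.2

Take $\eta=1/4$ and abbreviate $F(u,z)=F(uu^\top,u,z)$. This map is continuous and odd in $u$, and its coordinates are $\Lambda$-Lipschitz in $z$ with $\Lambda=4L/3$. By Lemma 3.1, it suffices to find $u$ for which $\ell=\ell(uu^\top,u)$ is large.

Put $s=\lfloor((m-1)/J)^{1/d}\rfloor$, so that $s\ge c_Jm^{1/d}$. Divide $[0,1]^d$ into $N=s^d$ cubes of side $1/s$, and note that $NJ<m$. Let $T_i$ be the translate of $z\mapsto\Phi(z)/s$ that sends $\gamma_d$ to the uniform law on the $i$th cube. It is $(1/s)$-Lipschitz. The density of $\gamma_d$ is at least $c_d$ on $[0,1]^d$.

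*The case $J\le d$.* Apply Lemma B.3 to $F^i(u,z)=F(u,T_iz)$. By (2), some $u$ satisfies $\ell\ge c_{d,J}(1+\Lambda/s)^{-J}\ge c_{d,J}\,\omega$.

*The case $J>d$.* By Borsuk–Ulam, there is $u$ for which $F(u,\cdot)$ vanishes at all $N$ cube centers. The open balls of radius $\min\{1/\Lambda,1/(2s)\}$ about the centers are disjoint and lie in $\{|F(u,\cdot)|_\infty<1\}$. Hence $\ell\ge c_d\min\{1,s/\Lambda\}^d\ge c_{d,J}\,\omega$.

*A bound independent of $d$.* Lemma B.3 applied to the single map $F$ gives $\ell\ge c_JL^{-J}$.

*Proof of Proposition 4.2.* Put $g_{ij}(u,z)=\operatorname{clip}F_j(u,T_iz)$. The $NJ$ functions $\alpha_j(uu^\top)\int g_{ij}(u,\cdot)\,d\gamma_d$ are continuous and odd, so they have a common zero $u$. If $\alpha_j(uu^\top)>0$, then each $g_{ij}(u,\cdot)$ has mean zero.

Let $\beta_{ij}=\gamma_d\{|g_{ij}(u,\cdot)|<1\}$. The gradient of $g_{ij}$ vanishes almost everywhere outside this set. The $L^1$ Poincaré inequality therefore gives $1-\beta_{ij}\le\sqrt{\pi/2}\,(\Lambda/s)\beta_{ij}$. Averaging over the cubes and the weights yields $\ell\ge c_d(1+\sqrt{\pi/2}\,\Lambda/s)^{-1}$, as required. ∎

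### B.3 Upper bound in Theorem 4.1

We first divide space into few pieces, near each of which a given finite set looks like at most one point.

**Lemma B.4 (Covering).** Let $\mathcal P\subset\mathbb R^d$ be finite and nonempty, let $M\ge10$, and put $\delta(y)=\operatorname{dist}(y,\mathcal P)$. Every bounded set on which $\inf\delta>0$ is a union of at most $C_{d,M}|\mathcal P|$ pieces $D$ with the following property. Writing $r=\inf_D\delta/M$, there is $R\in[r,5\sup_D\delta]$ such that:

- $\operatorname{diam}D\le R$;
- the points of $\mathcal P$ within distance $MR/10$ of $D$ form a set, possibly empty, of diameter at most $r$.

*Proof.* Let $S(y)=\{x\in\mathcal P:|x-y|\le M\delta(y)\}$.

*Step 1 (Points with $\operatorname{diam}S(y)>\delta(y)/M$).* Order $\mathcal P$ greedily, so that $x_k$ is a point farthest from its predecessors, at distance $\tau_k$ from them. Write $\delta=\delta(y)$ and choose $x,x'\in S(y)$ with $|x-x'|>\delta/M$. Let $k$ be the least index such that both are within $\delta/(3M)$ of $\{x_1,\dots,x_k\}$.

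No single point is that close to both. We may therefore assume that $x_k$ is the first point that close to $x$, and that an earlier point is that close to $x'$. The greedy choice and the triangle inequality give
$$
\delta/(3M)<\tau_k\le3M\delta,\qquad |y-x_k|\le2M\delta .
$$
So $y$ lies in $\{y:|y-x_k|\le6M^2\tau_k,\ \delta(y)\ge\tau_k/(3M)\}$. Cut each of these sets into $C_{d,M}$ pieces of diameter at most $\tau_k/(3M^2)\le r$, and take $R=r$. No point of $\mathcal P$ lies within $MR/10$ of such a piece.

*Step 2 (The remaining points).* Let $y,y'$ be remaining points with $\delta(y)\le\delta(y')$ and $S(y)\cap S(y')\ne\emptyset$. Every point of $S(y)$ is within $(1+2/M)\delta(y')$ of $y'$, so $S(y)\subset S(y')$. These sets are therefore nested or disjoint, and at most $2|\mathcal P|$ of them occur.

Let $D$ consist of the remaining points with a given value $S(y)=S$. Then $\operatorname{diam}S\le r$. Choose $y^*\in D$ with $\delta(y^*)\ge\frac12\sup_D\delta$, and put $R=5\delta(y^*)$. Every point of $D$ is within $2\delta(y^*)$ of $S$, so $\operatorname{diam}D\le R$. A point of $\mathcal P$ within $MR/10$ of $D$ is within $(M/2+5)\delta(y^*)\le M\delta(y^*)$ of $y^*$, and hence belongs to $S$. ∎

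We now construct the functions required by Lemma 3.2. We may assume $J\le d$, since any further $f_j$ can be set to zero. Put $h=m^{-1/d}$ and fix $0<\epsilon\le\min\{h,1/4\}$.

*Step 1 (A sign pattern).* Define $\zeta:[0,1)^d\to[0,1)$ by interleaving the binary digits of the coordinates, using expansions that do not end in all ones. The preimage of a dyadic interval $I$ of length $2^{-ld}$ is a half-open dyadic cube $Q_I$ of side $2^{-l}$. Hence $\zeta$ preserves Lebesgue measure.

The map $\zeta$ is also nondecreasing in each coordinate. So $O_t=\{\zeta<t\}$ is a *down-set*: with any point, it contains all coordinatewise smaller points of the unit cube. For $t\in(0,1)$, let $v(t)$ be the common point of the closed cubes $\overline{Q_I}$ with $t\in I$. Two facts follow from the definitions.

- (a) If $v(t)\notin\overline{Q_I}$, then $1_{O_t}$ is constant on $Q_I$.
- (b) If $t,t'\in I$, then $1_{O_t}=1_{O_{t'}}$ outside $Q_I$.

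For $u\in S^{m-1}$ put $t_i=u_1^2+\dots+u_i^2$, with $t_0=0$, and let $g_u$ equal $\operatorname{sign}(u_i)$ on $\{t_{i-1}\le\zeta<t_i\}$. The map $u\mapsto g_u\in L^1$ is odd and continuous. The function $g_u$ takes the values $\pm1$. It is determined by the indicators $1_{O_t}$ with $t\in\mathcal T=\{t_i\}\cap(0,1)$, and $|\mathcal T|<m$.

*Step 2 (Sheared averages).* Define invertible affine maps $\phi_j$ by
$$
\phi_j(y)_j=\tfrac14+y_j,\qquad \phi_j(y)_k=\tfrac14+y_j+\tfrac12y_k\quad(k\ne j).
$$
For $y\in[0,1/4]^d$, the box $B_j(y)=\phi_j(y)+[-\epsilon,\epsilon]^d$ lies in $[0,1)^d$. Let $y(z)_k=|\psi(z_k)|/4$, so that $y(z)$ is uniform on $[0,1/4]^d$ under $\gamma_d$. Set
$$
f_j(u,z)=\operatorname{clip}\Big(\frac{\psi(z_j)}{4\epsilon}\Big)\cdot\frac1{(2\epsilon)^d}\int_{B_j(y(z))}g_u .
$$
These functions are continuous, odd in $u$, odd in $z$, and $(C_d/\epsilon)$-Lipschitz in $z$.

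Call $y$ *bad for $j$* if $y_j<\epsilon$ or if $g_u$ is not constant on $B_j(y)$. Then $|f_j(u,z)|<1$ only if $y(z)$ is bad for $j$. We bound the volume of the set of points that are bad for every $j$.

*Step 3 (Transversality).* Call a set a *$j$-wall* if any two of its points satisfy
$$
|y_j-y'_j|\le\tfrac12|y-y'|_\infty+2\epsilon .
$$
The slab $\{0\le y_j<\epsilon\}$ is a $j$-wall. For a down-set $O$, so is the set of $y$ for which $B_j(y)$ meets both $O$ and its complement.

To see this, take two such points $y,y'$. The lower corner of $B_j(y')$ lies in $O$, and the upper corner of $B_j(y)$ does not. So some coordinate of $\phi_j(y')-\phi_j(y)$ is less than $2\epsilon$. Every coordinate is at least $y'_j-y_j-\frac12|y-y'|_\infty$. Exchanging $y$ and $y'$ completes the claim.

Now intersect one $j$-wall for each $j\le J$. Two points of the intersection with the same last $d-J$ coordinates satisfy $|y-y'|_\infty\le4\epsilon$. Closures of walls are walls, so by Fubini's theorem the part of the intersection inside any set of diameter $R$ has outer measure at most
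$$
(4\epsilon)^JR^{d-J}. \tag{4}
$$

*Step 4 (Few walls on each piece).* Let $\mathcal P$ consist of the points $\phi_j^{-1}(v(t))$ for $j\le J$ and $t\in\mathcal T$, together with an $h$-net of $[0,1/4]^d$. We can arrange that $|\mathcal P|\le C_dm$. Apply Lemma B.4 to $\{y\in[0,1/4]^d:\delta(y)\ge M\epsilon\}$, with $M$ large in terms of $d$. Every piece $D$ has $\epsilon\le r\le R\le5h$ and $r<1$.

Fix a piece $D$ and an index $j$. We claim that the points of $D$ that are bad for $j$ lie in at most $C_d$ many $j$-walls. The constants in this step do not depend on $M$.

The set $D^+=\bigcup_{y\in D}B_j(y)$ has diameter at most $C_dR$. Let $\mathcal Q$ be the collection of dyadic cubes with side in $(R/10,R/5]$ that meet $D^+$. It has at most $C_d$ members. Let $\mathcal T'$ consist of those $t\in\mathcal T$ for which $v(t)$ lies in the closure of one of them.

For $t\in\mathcal T'$, the point $\phi_j^{-1}(v(t))$ is within $C_dR$ of $D$. For large $M$, Lemma B.4 then shows that $\{v(t):t\in\mathcal T'\}$ has diameter at most $C_dr$. Group these $t$ according to the interval $I\ni t$ whose cube $Q_I$ has side in $(r/2,r]$. There are at most $C_d$ groups.

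Each $v(t)$ is at distance at least $c_dMr$ from $\phi_j(D)$, and $\epsilon\le r$. For large $M$, the cubes $Q_I$ of these groups therefore miss $D^+$. By (b), all indicators $1_{O_t}$ in one group agree on $D^+$.

Take one down-set $O_t$ from each group. Add the coordinate half-spaces $\{v_k<\text{const}\}$ that bound the cubes of $\mathcal Q$, which are also down-sets. Suppose that $y\in D$ and that the indicators of these $C_d$ down-sets are all constant on $B_j(y)$. Then $B_j(y)$ lies in a single cube of $\mathcal Q$. On $B_j(y)$, the indicators with $t\notin\mathcal T'$ are constant by (a), and those with $t\in\mathcal T'$ agree with their constant representatives. So $g_u$ is constant on $B_j(y)$. The claim now follows from Step 3.

*Step 5 (Summation).* There are at most $C_dm$ pieces, and $\{\delta<M\epsilon\}$ has volume at most $C_dm\epsilon^d$. By Step 4 and (4), for every $u$,
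$$
\gamma_d\{|f(u,\cdot)|_\infty<1\}\le C_dm\,(\epsilon^Jh^{d-J}+\epsilon^d)\le C_d(\epsilon/h)^J .
$$
Apply Lemma 3.2 with $u=a/|a|$ and $\iota(z)=-z$. Choosing $\epsilon=C_d/L$ makes the means obey Assumption 3.1 and gives $\beta\le C_d\omega$. If this choice exceeds $\min\{h,1/4\}$, then $\omega\ge c_d$, and $f=0$ gives the same bound. ∎

### B.4 Proof of Theorem 4.3 (The average gap)

*Step 1 (Lower bound).* Write $\theta=\rho u$, where $u\sim\nu$ is independent of $(\rho,G)$. Define the event
$$
\mathcal G=\{\|\sigma G\|_{\rm op}\le\kappa,\ \rho^2\in[\tfrac12+\kappa,2-\kappa]\}.
$$
On $\mathcal G$, Weyl's inequality gives $x(u)=\rho^2uu^\top+\sigma G\in\mathcal X$ for every $u$. The map $u\mapsto x(u)$ is even and $\sqrt2\rho^2$-Lipschitz. For each $z$, the map $u\mapsto F(x(u),\rho u,z)$ is therefore odd, and its coordinates have Lipschitz constant at most
$$
\Lambda_\rho=(\sqrt2L\rho+1)/(1-\eta)\le4L .
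$$
Let $\mathsf b(\Lambda)$ be the infimum of $\nu(|f|_\infty<1)$ over odd maps $f:S^{m-1}\to\mathbb R^J$ with $\Lambda$-Lipschitz coordinates. Lemma 3.1, inequality (2) and Fubini's theorem give, for every $J$,
$$
\mathfrak A\ge(1-2\eta)\frac{\mathbb E[1_{\mathcal G}\,\mathsf b(\Lambda_\rho)]}{\Pr(X\in\mathcal X)}-e^{-\kappa^2/\sigma^2}. \tag{5}
$$
Take $\eta=1/4$. Since $\mathbb E\|G\|_{\rm op}\le C\sqrt m$ and $m\rho^2\sim\chi_m^2$, we have $\Pr(\mathcal G)\ge c$ when $m\sigma^2\le c$. Lemma B.2 gives $\mathsf b(\Lambda_\rho)\ge(1+CL/\sqrt m)^{-J}$, which proves the lower bound.

*Step 2 (Upper bound).* By the Weyl and Davis–Kahan inequalities,
$$
\min_\pm|a(x)\mp a(x')|\le C\|x-x'\|\qquad(x,x'\in\mathcal X). \tag{6}
$$
Let $U_z$ rotate each of the first $\lceil J/2\rceil$ disjoint coordinate planes by the angle $2\pi\Phi(z_1)$. This is possible because $J<m$. Put $f_j(a,z)=\operatorname{clip}(\Lambda(U_za)_j)$, and let $\iota$ add $1/2$ to $\Phi(z_1)$ modulo one. By (6), the means in Lemma 3.2 are $C\Lambda$-Lipschitz jointly in $(x,z)$. Take $\Lambda=L/C$.

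Given $X\in\mathcal X$, the line spanned by $a(X)$ is uniformly distributed, and $|a(X)|\ge1/\sqrt2$. With $s=\sqrt2/\Lambda$ and $Z\sim\gamma_m$,
$$
\mathbb E[\beta(X)\mid X\in\mathcal X]\le\nu\big(\max_{j\le J}|u_j|<s\big)\le2\Pr\big(\max_{j\le J}|Z_j|<s\sqrt{2m}\big)\le(C\sqrt m/L)^J .
$$
The middle inequality uses $\Pr(|Z|^2\le2m)\ge1/2$ and the independence of $|Z|$ and $Z/|Z|$. Together with $\beta\le1$, this proves the upper bound.

*Step 3 (The constant, from below).* Let $W=\{\rho^2\in[\frac12,2]\}$, so that $\Pr(X\in\mathcal X)\to\Pr(W)=w_m$. Letting $\sigma\to0$ and then $\eta\to0$ in (5) gives
$$
\liminf_{\sigma\to0}\mathfrak A\ge\frac1{w_m}\mathbb E\Big[1_W\big(1+\sqrt{\pi/2}\,r_J(\sqrt2L\rho+1)\big)^{-J}\Big].
$$
As $L\to\infty$, the right side is asymptotic to $w_m^{-1}(\sqrt\pi\,r_JL)^{-J}\,\mathbb E[1_W\rho^{-J}]$. Reweighting the $\chi_m$ density by the $(-J)$th power of its argument yields the $\chi_{m-J}$ density. Hence $\mathbb E[1_W\rho^{-J}]=m^{J/2}r_J^J\,w_{m-J}$, which gives the expression (3).

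*Step 4 (The constant, from above).* Near $\mathcal X$, the map $a$ is locally smooth once a sign is chosen. Differentiating $xa=|a|^2a$ at a rank-one point $x=aa^\top$ gives
$$
\dot xa=|a|^2\dot a+\langle a,\dot a\rangle a .
$$
With $S=\frac12(\dot aa^\top+a\dot a^\top)$, this implies $\langle\dot x,S\rangle=2\|S\|^2$. Therefore $\|\dot x\|\ge2\|S\|\ge\sqrt2\,|a||\dot a|$.

Fix $\varepsilon>0$, and let $\mathcal X_\delta=\{x\in\mathcal X:|\lambda_i|\le\delta\text{ for }i\ge2\}$. By continuity of the derivative and compactness, there is $\delta>0$ such that, with suitable signs,
$$
|a(x)|\,|a(x)-a(x')|\le(1+\varepsilon)\|x-x'\|/\sqrt2
$$
whenever $x,x'\in\mathcal X_\delta$ and $\|x-x'\|\le\delta$.

The maps $\mu_j^0(x)=\operatorname{clip}(\Lambda a_j)\,a$ are bounded by $\sqrt2$. Treating close and distant pairs separately shows that their Lipschitz constant on $\mathcal X_\delta$ is at most $\max\{(1+\varepsilon)\Lambda/\sqrt2+C,\ 3/\delta\}$. This is at most $L$ when $\Lambda=\sqrt2L/(1+2\varepsilon)$ and $L$ is large.

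Extend $\mu_j^0$ to $\mathcal X$ with the same Lipschitz constant by Kirszbraun's theorem, and set $\mu_j=\operatorname{sign}(z_1)\mu_j^0$. Lemma 3.2 applies at every $x\in\mathcal X_\delta$. As $\sigma\to0$, we have $\Pr(X\in\mathcal X\setminus\mathcal X_\delta)\to0$ and $\pm a(X)\to\pm\theta$. Thus
$$
\limsup_{\sigma\to0}\mathfrak A\le\Pr\big(\max_{j\le J}|\theta_j|\le1/\Lambda\ \big|\ W\big)=(1+o(1))\Big(\frac2\Lambda\Big)^J\Big(\frac m{2\pi}\Big)^{J/2}\frac{w_{m-J}}{w_m}.
$$
Since $\varepsilon$ is arbitrary, this proves (3). ∎

### B.5 Proof of Theorem 4.4 (Exponentially many components)

*Lower bound.* Lévy concentration and a union bound give $\mathsf b(\Lambda_\rho)\ge1-2Je^{-cm/L^2}$ in (5). If $X\in\mathcal X$ and $\mathcal G$ fails, then either $\|\sigma G\|_{\rm op}>\kappa$, or $\rho^2$ lies within $\kappa$ of $1/2$ or $2$. The density of $\rho^2$ near these two points is bounded uniformly in $m$. Hence
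$$
\Pr(X\in\mathcal X)-\Pr(\mathcal G)\le C\kappa+C\sigma\sqrt m/\kappa .
$$
Also $\Pr(\mathcal G)\ge c$ once $\sigma\sqrt m\le c\kappa$. Choosing $\eta$ small, and then $c_\varepsilon$ small, proves the claim.

*Upper bound.* For unit vectors $e_1,\dots,e_J$, take $f_j(a,z)=\operatorname{sign}(z_1)\operatorname{clip}(\Lambda\langle a,e_j\rangle)$ with $\Lambda=L/C$. Assumption 3.2 holds by (6). As in Step 2 of Appendix B.4, the conditional mean of $\beta(X)$ is at most $\nu(\max_j|\langle u,e_j\rangle|<s)$, where $s=\sqrt2/\Lambda$. We have $s\le1/2$ once $L$ exceeds a universal constant.

The density of $u_1$ at $t\in(-1,1)$ is at least $c\sqrt m\,(1-t^2)^{m/2}$. Integrating over $[s,s+1/(4\sqrt m)]$ gives $\nu(|u_1|\ge s)\ge ce^{-Cms^2}$. For independent uniform $e_j$, the expected value of $\nu(\max_j|\langle u,e_j\rangle|<s)$ is therefore at most $(1-ce^{-Cm/L^2})^J$. Some choice of the $e_j$ does at least this well, and Lemma 3.2 completes the proof. ∎

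### B.6 Proof of Proposition 4.5 ($m$ components suffice)

Choose a basis $e_1,\dots,e_m$ of $\mathbb R^m$ whose sum is the first coordinate vector. If $u$ is a unit vector with $u_1\ge0$, the numbers $\langle u,e_j\rangle$ have nonnegative sum and are not all zero. By compactness, their maximum is at least some $\tau>0$ depending only on $m$.

Let $U_z$ rotate the first coordinate plane by the angle $2\pi\Phi(z_1)$. With $u=a/|a|$, put
$$
\mu_j=\operatorname{clip}\big(\langle U_zu,e_j\rangle/\tau\big)\,a,\qquad \Sigma_j=\sigma^2H_x^{-1},\qquad s=\operatorname{sign}\big((U_zu)_1\big)\in\{-1,0,1\}.
$$
By (6), the means are $C_m$-Lipschitz in $(x,z)$. Some mean equals $a$ when $s\ge0$, and some mean equals $-a$ when $s\le0$.

Give weight $(1+s)/2$ to the first component with mean $a$, and weight $(1-s)/2$ to the first with mean $-a$. This rule does not depend on the sign chosen for $a$. Since $s$ has mean zero under $\gamma_d$, we obtain $q(\cdot\mid x)=\Pi_x$. Any further components receive mean zero and weight zero. The statement about the gaps follows from Lemma 3.2. ∎

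## C Proofs for Sections 5 and 6 (Optimization and Statistical Layers)

*Proof of Theorem 5.1.* Take $\eta=1/4$. Under Assumption 3.1, Appendix B.2 gives a point with $\ell\ge c_{d,J}\omega$. Under Assumption 3.2, Step 1 of Appendix B.4 gives $\mathbb E[1_{\mathcal G}\,\ell(X,\theta)]\ge(ct)^J$. The second inequality of Lemma 3.1, together with $\mathrm{KL}\ge0$ outside $\mathcal G$, yields both lower bounds.

Appendix B.3 constructs a family with $\sup_x\beta(x)\le C_d\omega$. Step 2 of Appendix B.4 constructs one with $\mathbb E[\beta(X)\mid X\in\mathcal X]\le(Ct)^J$. The Kullback–Leibler bound of Lemma 3.2 yields both upper bounds. ∎

*Proof of Corollary 6.1.* Substitute $\sigma^2=1/n$ in Theorems 4.1, 4.3 and 5.1. The additive error terms do not depend on $L$ and tend to zero. For fixed $m$, $d$ and $J$, the main terms of $\mathfrak U$ and $\mathfrak A$ have orders $L_n^{-\min(J,d)}$ and $L_n^{-J}$. Those of $\mathfrak U_{\rm KL}$ and $\mathfrak A_{\rm KL}$ are larger by a factor of order $n$. All the claims follow. ∎
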